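# A BLIND BAND OF THE FLOW MATCHING DETECTOR IN CORRELATED K-DISTRIBUTED CLUTTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow matching detector transports an observation to a standard Gaussian and raises an alarm when the result has a large norm. We ask whether adding a target always makes an alarm more likely. It does for Gaussian clutter with any covariance, and for uncorrelated K-distributed clutter. We prove that it does not for correlated K-distributed clutter, even with the exact transport. As the dimension $d$ grows, a target located where the clutter spectrum exceeds its arithmetic mean is detected with probability tending to **zero** throughout the range $\sqrt d\ll\mathrm{SNR}\ll d^2$. Where the spectrum is below its harmonic mean, the probability tends to one as soon as $\mathrm{SNR}\gg\sqrt d$. Both statements follow from a deterministic inequality in finite dimension. For $d\ll\mathrm{SNR}\ll d^2$, we also compute the limit of the statistic, which gives the exact edge of the blind band. For exponentially correlated radar clutter with coefficient $1/2$, the band contains one third of all Doppler frequencies.

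## 1 INTRODUCTION

This work concerns the power of a calibrated anomaly detector. Let $T$ be the flow matching map from $\mathcal N(0,I_d)$ to a reference distribution $P_{\mathcal H_0}$. Anonymous (2026) proposes to declare an anomaly when
$$S(x):=\|T^{-1}(x)\|^2>\lambda,$$
with $\lambda$ the $(1-\alpha)$-quantile of $\chi^2_d$. The type I error is then $\alpha$. A minimal further requirement is *unbiasedness*: when a signal $p$ is added to a reference sample, the probability of detection $P_d$ should be at least $\alpha$.

That paper computes $T$ for Gaussian and for spherically symmetric distributions, and remarks that neither computation extends to elliptical ones. Its radar benchmark includes such a case, namely K-distributed clutter with a Toeplitz covariance. One might expect the detector to behave there as it does in the two solved cases, where it thresholds the Mahalanobis distance.

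We show that it behaves very differently. Over a wide range of amplitudes, the decision is determined by the *direction* of the observation. Some directions are accepted even when the target is far stronger than the clutter.

**Related works.** With a Gaussian source and independent coupling, flow matching (Lipman et al., 2023) is a reparametrization of the heat flow map of Kim & Milman (2012). This map is generally not an optimal transport (Lavenant & Santambrogio, 2022). Nalisnick et al. (2019a) observed that generative models can score anomalies as more normal than their training data, and Zhang et al. (2021) showed that no single-sample test is powerful against all alternatives. Our alternatives are ordinary shifts, which the Mahalanobis test detects consistently once $\mathrm{SNR}\gg d$. Bomatter et al. (2026) use other latent statistics and prove type I error control for them. The closest power analysis we know is that of Anonymous (2026), which is exact for Gaussian clutter and otherwise rests on a first-order expansion of the mean of $S$.

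The contributions are the following:

- Finite-dimensional bounds on $S(x)$ for correlated K-distributions, obtained without a closed form for $T$.
- A description of $T^{-1}$ in high dimension: it sends observations of very different amplitudes close to the boundary of one explicit convex body.
- The resulting limits of the power, with the blind Doppler band computed for a standard radar model.

## 2 FLOW MATCHING FOR CORRELATED CLUTTER

The reference distribution is the law of
$$X=\sqrt\tau\,\Sigma^{1/2}n,\qquad n\sim\mathcal N(0,I_d),\qquad \tau\sim\mathrm{Gamma}(\nu,1),\tag{1}$$
where the *texture* $\tau$ is independent of $n$, and $\nu>0$. We work in an eigenbasis of $\Sigma$, with eigenvalues $1\le\sigma_1\le\dots\le\sigma_d\le\kappa$. The normalizations are harmless, because rescaling both the clutter and the observation leaves $S$ unchanged. The letters $c,C$ denote positive constants depending only on $\kappa$ and $\nu$.

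The ideal velocity is $u_t(x)=\mathbb E[X-Z\mid(1-t)Z+tX=x]$, with $Z$ an independent standard Gaussian. Given a trajectory $x_t$, set
$$v=\Big(\frac{1-t}{t}\Big)^2,\qquad y=\frac{x_t}{t},\qquad w=\frac{y}{\sqrt v},\qquad a_i=w_i^2 .$$
The inverse flow starts from $y=x$ at $v=0$, and $T^{-1}(x)=\lim_{v\to\infty}w$. A dot will denote $v\,\frac{d}{dv}$.

In these variables the ODE reads $\dot y=\frac12\big(y-\mathbb E[X\mid X+\sqrt vZ=y]\big)$. Conditioning on $\tau$ gives
$$\dot a_i=-\beta(\sigma_i)\,a_i,\qquad \beta(\sigma):=\mathbb E\,b_s(\sigma),\qquad b_s(\sigma):=\frac{s\sigma}{1+s\sigma}.\tag{2}$$
The expectation is over the posterior of $s=\tau/v$, whose density is proportional to
$$s^{\nu-1}e^{-vs+\Lambda(s)},\qquad \Lambda(s):=\frac12\sum_i\big[a_ib_s(\sigma_i)-\log(1+s\sigma_i)\big].\tag{3}$$
Since $0<\beta<1$, each $a_i$ is nonincreasing in $v$, and each $y_i^2=va_i$ is nondecreasing.

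**Lemma 1.** *For every $x\ne0$, the point $T^{-1}(x)$ is well defined and $\|x\|^2\le9\kappa\,S(x)\,(S(x)+\nu)$.*

*Proof.* See Appendix A.1. □

## 3 FROM THE DIRECTION OF AN OBSERVATION TO ITS SCORE

### 3.1 Bounds in finite dimension

We describe $x\neq0$ by its estimated texture and its *spectral profile*,
$$\hat\tau:=\frac{x^\top\Sigma^{-1}x}{d},\qquad \mu^x_i:=\frac{x_i^2/\sigma_i}{x^\top\Sigma^{-1}x}.$$
The profile is a probability vector that depends only on the direction of $x$. We compare a probability vector $\mu$ with the uniform one through
$$G_\mu(s):=\sum_i\Big(\mu_i-\frac1d\Big)f_s(\sigma_i),\qquad f_s(\sigma):=\frac{(1+s)(\sigma-1)}{1+s\sigma},\qquad s\ge0.\tag{4}$$
On $[1,\kappa]$ we have $0\le f_s\le\kappa$ and $\kappa^{-2}\le f_s'\le1$. A positive $G_\mu$ therefore indicates a profile tilted toward the large eigenvalues.

**Proposition 1.** *There are $c_0,C_0>0$, depending only on $\kappa$ and $\nu$, such that the following holds for all $d$, all $x\ne0$ and all $g>0$.*

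*(a) If $\inf_sG_{\mu^x}(s)\ge g$ and $dg^2\ge C_0(1+\hat\tau)$, then $S(x)\le d(1-c_0g)$.*

*(b) If $\sup_sG_{\mu^x}(s)\le-g$ and $dg^2\ge C_0(1+1/\hat\tau)$, then $S(x)\ge d(1+c_0g)$.*

The proof is given in Appendix A. Its mechanism is a feedback loop. Added noise hides the small eigenvalues first. For a profile tilted toward the large ones, the posterior thus attributes a higher texture to the observation than its Mahalanobis norm warrants. Denoising with this texture shrinks $w$ too much, and it also reinforces the tilt, so the error is never corrected.

### 3.2 The image of the transport

Define
$$N(z):=\sup_{s>0}\frac{z^\top s\Sigma(I+s\Sigma)^{-1}z}{\log\det(I+s\Sigma)}.\tag{5}$$
The set $\{N\le1\}$ is an intersection of ellipsoids. It consists of the points at which no density $\mathcal N(0,I+s\Sigma)$ exceeds that of $\mathcal N(0,I)$.

**Proposition 2.** *Let $d\to\infty$ with $\kappa,\nu$ fixed. Consider any sequence of covariances and observations with $e^{-o(d)}\le\hat\tau=o(d)$. Then $z=T^{-1}(x)$ satisfies $N(z)\to1$. Moreover, for large $d$, $z_i^2\le Cd\,\mu_i^x$ for all $i$.*

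The proof is given in Appendix B. For $\Sigma=I$, the surface $\{N=1\}$ is the sphere $\|z\|^2=d$. With correlation, part of it lies strictly inside that sphere.

## 4 POWER AGAINST AN ADDITIVE SIGNAL

Under $\mathcal H_1$ we observe $x=p+X$, with $p$ deterministic, and we write $\mathrm{SNR}=p^\top\Sigma^{-1}p$. Let $d\to\infty$ with $\kappa,\nu,\alpha$ fixed, and assume that $d^{-1}\sum_i\delta_{\sigma_i}$ converges weakly to $\rho$. Set
$$m=\int\sigma\,d\rho,\qquad m_2=\int\sigma^2\,d\rho,\qquad m_h=\Big(\int\sigma^{-1}d\rho\Big)^{-1},$$
$$R(\sigma):=\inf_{s>0}\Big(1+\frac1{s\sigma}\Big)\int\log(1+s\xi)\,\rho(d\xi).\tag{6}$$
We say that the signal is *located at* $\sigma_*$ if $\sum_i\mu_i^p\delta_{\sigma_i}$ converges weakly to $\delta_{\sigma_*}$. The notation $A\ll B$ means $A/B\to0$.

**Theorem 1.** *Let the signal be located at $\sigma_*$.*

*(i) If $\sigma_*>m$ and $\sqrt d\ll\mathrm{SNR}\ll d^2$, then $P_d\to0$.*

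*(ii) If $\sigma_*<m_h$ and $\mathrm{SNR}\gg\sqrt d$, then $P_d\to1$.*

*(iii) If $d\ll\mathrm{SNR}\ll d^2$, then $S(x)/d\to R(\sigma_*)$ in probability. Hence $P_d\to0$ if $R(\sigma_*)<1$, and $P_d\to1$ if $R(\sigma_*)>1$. The function $R$ is strictly decreasing, and $R(\sigma)=m/\sigma$ whenever $\sigma\ge m_2/(2m)$.*

*(iv) If $\mathrm{SNR}\ge10\kappa d^2$, then $P_d\to1$.*

The proof is given in Appendix C. Unless $\rho$ is a point mass, some eigenvectors satisfy the hypothesis of (i), so the test is biased in all large dimensions. Part (iv) shows that the upper limit $d^2$ has the right order. When $m_2\le2m^2$, part (iii) gives $R(m)=1$, so the condition $\sigma_*>m$ is sharp as well.

The next two examples show that the failure needs both the random texture and the correlation.

**Example 1: Gaussian clutter.** If $\tau$ is replaced by $1$, then $S(x)=x^\top\Sigma^{-1}x$ has a noncentral $\chi^2_d$ law. Thus $P_d\ge\alpha$ always, and $P_d\to1$ when $\mathrm{SNR}\gg\sqrt d$.

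**Example 2: Uncorrelated K-distributed clutter.** If $\Sigma=I$, then $S$ is an increasing function of $\|x\|$. A shift cannot increase the Gaussian measure of a centered ball (Anderson, 1955), so conditioning on $\tau$ gives $P_d\ge\alpha$. Since $\|X\|^2/d$ is tight, $P_d\to1$ when $\mathrm{SNR}\gg d$.

Linearizing $T^{-1}$ in $p$ cannot reveal the blind band. The map is odd, so the linear term in the mean of $S$ cancels by symmetry, and the remaining term is nonnegative. That expansion omits a Hessian term which is also quadratic in $p$.

## 5 APPLICATION TO RADAR TARGET DETECTION

Consider $J$ complex pulses, viewed as $d=2J$ real coordinates. Take clutter correlation $r^{|j-l|}$ with $0<r<1$, and a target proportional to $(e^{2\pi ifj})_{j<J}$ with $|f|\le1/2$. The clutter spectrum is
$$\sigma(f)=\frac{1-r^2}{1+r^2-2r\cos2\pi f}.$$
The eigenvalues stay in a fixed compact subset of $(0,\infty)$, so Theorem 1 applies after a fixed rescaling. By Szegő's theorem (Gray, 2006), $\rho$ is the law of $\sigma(f)$ for uniform $f$. Hence
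$$m=1,\qquad m_2=\frac1{m_h}=\frac{1+r^2}{1-r^2}.$$
Summing the geometric boundary terms gives $\|\Sigma p-\sigma(f)p\|=O(J^{-1/2})\|p\|$, so the target is located at $\sigma(f)$.

The condition in (i) becomes $\cos2\pi f>r$, and the condition in (ii) becomes $\cos2\pi f<0$. For $r=1/2$, the coefficient used by Anonymous (2026), we have $m_2=5/3\le2m^2$. The limits of $P_d$ are as follows.

| Doppler frequency | $\sqrt d\ll\mathrm{SNR}=O(d)$ | $d\ll\mathrm{SNR}\ll d^2$ | $\mathrm{SNR}\gg d^2$ |
|---|---|---|---|
| $\lvert f\rvert<1/6$ | **0** | **0** | 1 |
| $1/6<\lvert f\rvert\le1/4$ | not determined here | 1 | 1 |
| $\lvert f\rvert>1/4$ | 1 | 1 | 1 |

In the range $d\ll\mathrm{SNR}\ll d^2$, a stationary target carries almost all the energy of the observation. Its score is nevertheless about $d/3$, against a threshold of about $d$.

## 6 CONCLUSION, LIMITATIONS, AND FUTURE DIRECTIONS

An exactly calibrated flow matching detector can report strong targets less often than it reports pure clutter. Two remedies follow from the analysis. Whitening with the true $\Sigma$ before training reduces the problem to Example 2 and restores unbiasedness. Alternatively, one can also reject small values of $S$, in the spirit of the typicality test of Nalisnick et al. (2019b). This two-sided test is consistent in cases (i) and (ii), where our proof gives $|S-d|\gg\sqrt d$.

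The results concern the ideal transport, and the constants are not optimized. They make no numerical prediction for a trained network with 16 pulses. The power for $m_h\le\sigma_*\le m$ and $\mathrm{SNR}=O(d)$ remains open, as does the extension to other texture laws.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

Anonymous. From flow matching to type I error guarantees in anomaly detection. Submitted to ICLR 2027, 2026.

P. Bomatter, J. Geary, and H. Gouk. The signal in the noise: OOD detection through goodness-of-fit testing in factorised latent spaces. arXiv:2605.22496, 2026.

R. M. Gray. Toeplitz and circulant matrices: A review. *Foundations and Trends in Communications and Information Theory*, 2(3):155–239, 2006.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354:827–862, 2012.

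H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Applied Mathematics Letters*, 133, 2022.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

E. Nalisnick, A. Matsukawa, Y. W. Teh, D. Gorur, and B. Lakshminarayanan. Do deep generative models know what they don't know? In *ICLR*, 2019a.

E. Nalisnick, A. Matsukawa, Y. W. Teh, and B. Lakshminarayanan. Detecting out-of-distribution inputs to deep generative models using typicality. arXiv:1906.02994, 2019b.

L. Zhang, M. Goldstein, and R. Ranganath. Understanding failures in out-of-distribution detection with deep generative models. In *ICML*, 2021.

## A BOUNDS ON THE DETECTION STATISTIC

In Appendices A and B, $\mathbb P$ and $\mathbb E$ refer to the posterior (3) at the current value of $v$. We use the standard fact that if the ratio of two densities is nonincreasing, the first law is stochastically smaller than the second. Differentiating (3) gives
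$$\Lambda'(s)=\frac12\sum_i\frac{\sigma_i}{1+s\sigma_i}\Big(\frac{a_i}{1+s\sigma_i}-1\Big).\tag{7}$$

### A.1 Proof of Lemma 1

The ODE is $dy/dv=-\frac12\nabla\log p_v(y)$, where $p_v$ is the mixture over $\tau$ of the densities $\mathcal N(0,\tau\Sigma+vI)$. Away from $y=0$, these densities and all their derivatives tend to zero as $(\tau,v)\to0$. The field is therefore smooth on $\{y\neq0,\ v\ge0\}$. The monotonicity of $y_i^2$ and $a_i$ gives global existence and the convergence of $w$.

By (7), $\Lambda'\le\kappa\|w\|^2/2$. When $v\ge\kappa\|w\|^2$, the posterior is thus stochastically smaller than a Gamma law with shape $\nu$ and rate $v/2$, so $\beta\le2\kappa\nu/v$. This holds for all large $v$, which implies $S>0$.

Put $\bar v=3\kappa(S+\nu)$ and let $v$ decrease from infinity to $\bar v$. As long as $\|w\|^2\le3S$, the bound on $\beta$ applies and gives $\|w\|^2\le Se^{2\kappa\nu/v}<3S$. Hence this inequality persists down to $\bar v$, and $\|x\|^2\le\|y(\bar v)\|^2\le3S\bar v$. □

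### A.2 Evolution of the spectral profile

While $\|w\|^2>d$, define $\theta>0$ and a probability vector $\mu$ by
$$\sum_i\frac{a_i}{1+\theta\sigma_i}=d,\qquad \mu_i:=\frac{a_i}{d(1+\theta\sigma_i)}.$$
Both are smooth in $v$, and
$$d(1+\theta)\le\|w\|^2\le d(1+\kappa\theta).\tag{8}$$
The defining equation can be written $\sum_iy_i^2/(v+v\theta\sigma_i)=d$. Therefore $v\theta\to\hat\tau$ and $\mu\to\mu^x$ as $v\to0$. Substituting in (7),
$$\Lambda'(s)=\frac{d}{2(1+s)^2}\Big[G_\mu(s)+(\theta-s)M(s)\Big],\qquad M(s):=\sum_i\mu_i\frac{(1+s)^2\sigma_i^2}{(1+s\sigma_i)^2}\in[1,\kappa^2].\tag{9}$$

Let $h:=\beta/b_\theta$. A direct computation gives
$$h(\sigma)=1+\frac1\theta\,\mathbb E\frac{s-\theta}{1+s\sigma},\qquad h'(\sigma)=\frac1\theta\,\mathbb E\frac{s(\theta-s)}{(1+s\sigma)^2}.\tag{10}$$
With $k:=-\dot\theta/\theta$, equation (2) becomes $\dot\mu_i=\mu_ib_\theta(\sigma_i)(k-h(\sigma_i))$.

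Set $B:=\sum_i\mu_ib_\theta(\sigma_i)\le\kappa\theta/(1+\theta)$ and $\omega_i:=\mu_ib_\theta(\sigma_i)/B$. Since $\sum_i\dot\mu_i=0$,
$$k=\sum_i\omega_ih(\sigma_i)>0,\qquad \dot G_\mu(s)=-\frac B2\sum_{i,j}\omega_i\omega_j\big(f_s(\sigma_i)-f_s(\sigma_j)\big)\big(h(\sigma_i)-h(\sigma_j)\big).\tag{11}$$
As $0\le f_s'\le1$, for every $\varepsilon\ge0$ and uniformly in $s$,
$$\sup_{[1,\kappa]}h'\le\varepsilon\ \Rightarrow\ \dot G_\mu\ge-\frac{C\varepsilon\theta}{1+\theta},\qquad \inf_{[1,\kappa]}h'\ge-\varepsilon\ \Rightarrow\ \dot G_\mu\le\frac{C\varepsilon\theta}{1+\theta}.\tag{12}$$

### A.3 One-sided concentration of the posterior

The posterior need not be unimodal, so we control one side at a time.

**Lemma 2.** *Let $\eta_0=1/(8\nu+4)$, and let $\vartheta>0$ and $d^{-1/2}\le\eta\le\min(\eta_0,\vartheta/4)$.*

*(a) Suppose that $\Lambda'(s)\ge\frac{d(\vartheta-s)}{2(1+s)^2}$ for $s<\vartheta$, and that $4v(1+\vartheta)\le d\eta$. Then $Y:=(\vartheta-s)_+/(1+s)$ satisfies $\mathbb E[Y+Y^2]\le C\eta$.*

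*(b) Suppose that $\Lambda'(s)\le\frac{d(\vartheta-s)}{2(1+s)^2}$ for $s>\vartheta$. Then $V:=\log\frac{1+s}{1+\vartheta}$ satisfies $\mathbb E[V^j\mid s>\vartheta]\le C\eta^j$ for $j=1,2$.*

*Proof.* (a) For $s<\vartheta$ we have $s=(\vartheta-Y)/(1+Y)$. View $\phi:=\Lambda-vs$ as a function of $Y$. For $Y\ge\eta$,
$$\frac{d\phi}{dY}\le\frac{-\frac d2Y+v(1+s)}{1+Y}\le-\frac d4\,\frac{Y}{1+Y}\le-\frac1{8\eta}.$$

The posterior is proportional to $e^\phi$ times the measure $s^{\nu-1}ds$. This measure gives $\{\eta\le Y\le2\eta\}$ mass at least $c\vartheta^{\nu-1}(1+\vartheta)\eta$, since $\vartheta/4\le s\le\vartheta$ there.

It gives $\{0<Y\le u\}$ mass at most $C\vartheta^{\nu-1}(1+\vartheta)u$. Indeed, on this set $\vartheta-s\le(1+\vartheta)u$, and $\vartheta^\nu-s^\nu\le\max(1,\nu)\vartheta^{\nu-1}(\vartheta-s)$.

Consequently, for integers $j\ge2$,
$$\mathbb P\big(j\eta\le Y<(j+1)\eta\big)\le C(j+1)e^{-(j-2)/8}.$$
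Summing over $j$ proves (a).

(b) On $V>0$, the logarithmic derivative of the density of $V$ is at most
$$\nu\Big(1+\frac1\vartheta\Big)-\frac d2\big(1-e^{-V}\big).$$
The first term is at most $2\nu/\eta$. For $V\ge(8\nu+4)\eta$ we have $\frac d2(1-e^{-V})\ge(2\nu+1)/\eta$, so the derivative is at most $-1/\eta$. Conditionally on $V>0$, the variable $V$ is thus stochastically smaller than $(8\nu+4)\eta$ plus an exponential variable of mean $\eta$. □

### A.4 Proof of Proposition 1

Either hypothesis forces $g\le\kappa$. Put $\theta_1=c_1g$ and $\eta=c_2g$. We choose $c_1$ small, then $c_2$ small relative to $c_1$, then $C_0$ large. The generic constants $c,C$ do not depend on these choices. In particular, $\theta_1\le1/2$ and $d^{-1/2}\le\eta\le\min(\eta_0,\theta_1/4)$.

**Part (a), first stage.** Consider the maximal initial interval of values of $v$ on which
$$\theta>\theta_1,\qquad \inf_sG_\mu(s)>g/2,\qquad v\theta<2\hat\tau .$$
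It is nonempty by the limits at $v=0$. On it, $4v(1+\theta)\le16\hat\tau/\theta_1\le d\eta$, because $dg^2\ge C_0\hat\tau$. By (9), Lemma 2(a) applies with $\vartheta=\theta$. Then (10) and (11) give
$$k\ge1-\frac{\mathbb EY}{\theta}\ge1-\frac{C\eta}{\theta}\ge\frac12,\qquad h'\le\mathbb E\frac{(\theta-s)_+}{(1+s)^2}=\frac{\mathbb E[Y+Y^2]}{1+\theta}\le\frac{C\eta}{1+\theta}.$$
Using (12) and $|\dot\theta|=k\theta\ge\theta/2$, we obtain
$$\dot G_\mu\ge-\frac{C\eta|\dot\theta|}{(1+\theta)^2},\qquad v\frac{d}{dv}\log(v\theta)=1-k\le\frac{C\eta|\dot\theta|}{\theta^2}.$$

Since $\theta$ is decreasing, $G_\mu$ loses at most $C\eta\le g/4$ over the whole interval. Likewise, $\log(v\theta)$ gains at most $C\eta/\theta_1\le1/2$. Neither of the last two constraints can therefore end the interval. It ends at some $v_1\le2\hat\tau/\theta_1$, at which $\theta=\theta_1$ and $G_\mu\ge g/2$.

**Part (a), second stage.** Suppose, for a contradiction, that $S>d(1-\theta_1)$. By (8), for every $v\ge v_1$,
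$$\sum_i\big(a_i(v_1)-a_i(v)\big)\le(\kappa+1)\theta_1d,$$
and each term is nonnegative. At $v_1$, equation (9) gives $\Lambda'\ge dg/16$ on $[0,\theta_1]$. By (7), at every later time and on the same interval,
$$\Lambda'\ge\frac{dg}{16}-\frac{\kappa(\kappa+1)\theta_1d}{2}\ge\frac{dg}{32}.$$

For $v_1\le v\le dg/64$, the function $\Lambda-vs$ thus has slope at least $dg/64$ on $[0,\theta_1]$. Comparing $[0,\theta_1/4]$ with $[\theta_1/2,\theta_1]$ in (3) yields
$$\mathbb P(s\le\theta_1/4)\le Ce^{-dg\theta_1/256}\le\tfrac12 .$$
Hence $\beta\ge\theta_1/10$ throughout this range of $v$.

The logarithmic length of the range is at least $\log(c_1C_0/128)$, which exceeds $10(\kappa+2)$ for large $C_0$. By (2) and (8),
$$S\le d(1+\kappa\theta_1)e^{-(\kappa+2)\theta_1}\le de^{-2\theta_1}\le d(1-\theta_1).$$
This contradiction proves (a).

**Part (b), first stage.** Consider the maximal initial interval on which $\theta>\theta_1$ and $\sup_sG_\mu(s)<-g/2$. By (9), Lemma 2(b) applies with $\vartheta=\theta$. For $s>\theta$,
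$$\frac{s-\theta}{1+s}\le V,\qquad \frac{s}{1+s}\le\frac{\theta+V}{1+\theta},\qquad b_s\ge b_\theta .$$
The last inequality gives $k\ge\mathbb P(s>\theta)$. The first two, together with (10), give
$$-h'\le\frac{\mathbb E[V(\theta+V);\,s>\theta]}{\theta(1+\theta)}\le\frac{C\eta k}{1+\theta},\qquad k-1\le\frac{\mathbb E[V;\,s>\theta]}{\theta}\le\frac{C\eta k}{\theta}.$$
Therefore
$$\dot G_\mu\le\frac{C\eta|\dot\theta|}{(1+\theta)^2},\qquad v\frac{d}{dv}\log(v\theta)\ge-\frac{C\eta|\dot\theta|}{\theta^2}.$$
Integrating shows that $G_\mu\le-3g/4$ and $v\theta\ge\hat\tau/2$ on the interval.

If the interval is unbounded, (8) gives $S\ge d(1+\theta_1)$ and we are done. Otherwise it ends at some $v_1\ge\hat\tau/(2\theta_1)$, at which $\theta=\theta_1$.

**Part (b), second stage.** The $a_i$ are nonincreasing. By (7), and by (9) at $v_1$, for all $v\ge v_1$ and $s\ge0$,
$$\Lambda'(s)\le\frac{d}{2(1+s)^2}\Big(-\frac g2+\kappa^2\theta_1-s\Big)\le-\frac{cdg}{1+s}.$$
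The posterior is thus stochastically smaller than the Gamma law with shape $\nu$ and rate $v$. It is also smaller than the law with density proportional to $s^{\nu-1}(1+s)^{-cdg}$.

These laws have means $\nu/v$ and $\nu/(cdg-\nu-1)$, and $dg\ge C_0/\kappa$ is large. Hence $\beta\le C/(v+dg)$, and
$$\int_{v_1}^\infty\beta\,\frac{dv}{v}\le\frac{C}{dg}\log\Big(1+\frac{dg}{v_1}\Big)\le\frac{C}{\sqrt{dg\,v_1}}\le\frac{C}{\sqrt{d\hat\tau}}\le\frac{\theta_1}{4}.$$
The last step uses $dg^2\ge C_0/\hat\tau$. It follows that $S\ge d(1+\theta_1)(1-\theta_1/4)\ge d(1+\theta_1/2)$.

Both parts hold with $c_0=c_1/2$. □

## B THE IMAGE OF THE TRANSPORT: PROOF OF PROPOSITION 2

We take $d$ large throughout. In Steps 2 and 3, constants may also depend on a fixed $\delta\in(0,1/2)$.

**Step 1: reaching $\|w\|^2\asymp d$.** Let $\Theta\ge2\kappa$ be a large constant. Consider the maximal initial interval on which $\theta>\Theta$ and $v\theta<2\hat\tau$. We have $G_\mu\ge-\kappa$ and $\hat\tau=o(d)$. By (9), Lemma 2(a) therefore applies with $\vartheta=\theta-\kappa$ and $\eta=\eta_0$. It gives
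$$1-\beta\le\mathbb E\frac1{1+s}\le\frac{1+\mathbb EY}{1+\vartheta}\le\frac C\theta .$$
As $h\ge\beta$, we also have $1-k\le C/\theta\le1/2$.

The integrals of $1-\beta$ and $1-k$ against $dv/v$ are thus at most $2C/\Theta\le1/2$. They are the increments of $\log y_i^2$ and $\log(v\theta)$, respectively. So the interval ends at some $v_0\le2\hat\tau/\Theta$, at which $\theta=\Theta$ and $y_i^2\le2x_i^2$.

By (8), $v_0=\|y\|^2/\|w\|^2\ge c\hat\tau$. For all $v\ge v_0$, we obtain
$$z_i^2\le a_i(v)\le 2x_i^2/v_0\le Cd\mu_i^x.$$
This proves the second assertion, and shows that $\|w\|^2\le Cd$ from $v_0$ on.

**Step 2: upper bound.** Suppose that $N(z)\ge1+2\delta$ along a subsequence. Since $\|z\|^2\le Cd$, the ratio in (5) is at most $C/\log(1+s)$. It is also Lipschitz on bounded intervals of $s$, uniformly in $d$, as one sees by dividing its numerator and denominator by $sd$. It therefore exceeds $1+\delta$ on an interval $I\subset[c,C]$ of length at least $c$.

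As $a_i\ge z_i^2$, there is a constant $c_3>0$ such that $\Lambda\ge3c_3d$ on $I$, for every $v$. For $v\ge v_0$ we also have $\Lambda(s)\le Csd$, so $\Lambda\le c_3d$ on some fixed interval $[0,c_4]$.

Choose a constant $c_5>0$ such that $vs\le c_3d$ on $I$ whenever $v\le c_5d$. For $v_0\le v\le c_5d$, equation (3) then gives $\mathbb P(s\le c_4)\le Ce^{-c_3d}$, and hence $\beta\ge c$.

Since $v_0=o(d)$, equation (2) forces $\|z\|^2=o(d)$. This contradicts $N(z)\le\kappa\|z\|^2/d$.

**Step 3: lower bound.** Suppose that $N(z)\le1-2\delta$ along a subsequence. Letting $s\to0$ in (5) gives $N(w)\ge\|w\|^2/(\kappa d)$, so $N(w(v_0))>1$. There is thus $v_2>v_0$ with $N(w(v_2))=1-\delta$. For $v\ge v_2$,
$$-\frac{\kappa d}{2}\,s\le\Lambda(s)\le-\frac{\delta d}{2}\log(1+s).$$
It follows that
$$\mathbb Es\le\frac{\int_0^\infty s^\nu e^{-vs}(1+s)^{-\delta d/2}\,ds}{\Gamma(\nu)(v+\kappa d/2)^{-\nu}}\le\frac{C}{v+d}.$$
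Here the numerator is at most $C\min(v^{-\nu-1},d^{-\nu-1})$, by dropping either decaying factor. Thus
$$\int_{v_2}^\infty\beta(\kappa)\,\frac{dv}{v}\le\frac Cd\log\Big(1+\frac d{v_0}\Big)\to0,$$
because $v_0\ge c\hat\tau\ge e^{-o(d)}$. By (2), $N(z)\ge(1-\delta)(1-o(1))$, a contradiction. □

## C POWER COMPUTATIONS: PROOF OF THEOREM 1

Write $A=\mathrm{SNR}$, $q=\Sigma^{-1/2}p$ and $\zeta=\Sigma^{-1/2}x=q+\sqrt\tau\,n$. Then $\|q\|^2=A$ and $d\hat\tau=\|\zeta\|^2=O_P(A+d)$. The threshold satisfies $\lambda=d+O(\sqrt d)$.

**Parts (i) and (ii).** The functions $f_s$ are uniformly bounded and $1$-Lipschitz. Hence, uniformly in $s$,
$$G_{\mu^p}(s)\to f_s(\sigma_*)-\int f_s\,d\rho .$$
Each $f_s$ is concave in $\sigma$ and convex in $1/\sigma$, so Jensen's inequality gives
$$f_s(m_h)\le\int f_s\,d\rho\le f_s(m).$$
Since $f_s'\ge\kappa^{-2}$, there is $g_0>0$ such that, for large $d$, $G_{\mu^p}\ge g_0$ in case (i) and $G_{\mu^p}\le-g_0$ in case (ii).

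Let $\bar f_s=f_s-d^{-1}\sum_if_s(\sigma_i)$. Expanding $\zeta_i^2$,
$$\|\zeta\|^2G_{\mu^x}(s)=A\,G_{\mu^p}(s)+2\sqrt\tau\sum_iq_in_i\bar f_s(\sigma_i)+\tau\sum_i(n_i^2-1)\bar f_s(\sigma_i).$$
The sequence $\bar f_s(\sigma_i)$ is monotone in $i$ and bounded by $\kappa$. Summation by parts bounds the two sums, uniformly in $s$, by
$$C\max_j\Big|\sum_{i\le j}q_in_i\Big|\qquad\text{and}\qquad C\max_j\Big|\sum_{i\le j}(n_i^2-1)\Big|.$$
By Kolmogorov's maximal inequality, these are $O_P(\sqrt A)$ and $O_P(\sqrt d)$. Both are $o_P(A)$.

With probability tending to one, the sign condition of Proposition 1 therefore holds with $g=Ag_0/(2\|\zeta\|^2)$. Furthermore,
$$\frac{1+\hat\tau}{dg^2}=O_P\Big(\frac{(A+d)^3}{d^2A^2}\Big)=O_P\Big(\frac d{A^2}+\frac A{d^2}\Big),\qquad \frac{1+1/\hat\tau}{dg^2}=O_P\Big(\frac d{A^2}+\frac1d\Big).$$
The first quantity tends to zero in case (i), and the second in case (ii). In both cases Proposition 1 applies, and $\sqrt d\,g\to\infty$ in probability. Thus $(S-d)/\sqrt d$ tends in probability to $-\infty$ in case (i) and to $+\infty$ in case (ii).

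**Part (iii).** Here $\|\zeta-q\|=o_P(\|q\|)$. So $\hat\tau=(1+o_P(1))A/d$, and $\sum_i\mu_i^x|\sigma_i-\sigma_*|\to0$ in probability. Proposition 2, applied along almost surely convergent subsequences, gives
$$N(z)\to1,\qquad \frac1d\sum_iz_i^2|\sigma_i-\sigma_*|\to0\qquad\text{in probability.}$$

Put $L(s)=\int\log(1+s\xi)\,\rho(d\xi)$. The functions $\xi\mapsto\log(1+s\xi)/\log(1+s)$ are uniformly Lipschitz, with values in $[1,\kappa]$. Hence $\log\det(I+s\Sigma)=(1+o(1))\,d\,L(s)$ uniformly in $s$. Also, $|b_s(\sigma)-b_s(\sigma_*)|\le|\sigma-\sigma_*|\,L(s)$. Therefore
$$N(z)=\frac Sd\,\sup_{s>0}\frac{b_s(\sigma_*)}{L(s)}+o_P(1)=\frac{S}{d\,R(\sigma_*)}+o_P(1),$$
which proves the convergence.

The expression $L(s)+L(s)/(s\sigma)$ in (6) extends continuously to $s=0$ with value $m/\sigma$, and tends to infinity with $s$. Its infimum is thus attained on $[0,\infty)$. At each $s$ it is strictly decreasing in $\sigma$, so $R$ is strictly decreasing. Taking $s=0$ gives $R(\sigma)\le m/\sigma$.

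For the reverse inequality, use $\log(1+u)\ge u/(1+u/2)$ and then Jensen's inequality for the probability measure $\xi\rho(d\xi)/m$:
$$L(s)\ge\frac{sm}{1+s\,m_2/(2m)}.$$
When $\sigma\ge m_2/(2m)$, the right side is at least $(m/\sigma)\,b_s(\sigma)$. Hence $R(\sigma)=m/\sigma$.

**Part (iv).** We have $\|x\|\ge\|p\|-\|X\|\ge\sqrt A-O_P(\sqrt d)$. Lemma 1 gives
$$S\ge\frac{\|x\|}{3\sqrt\kappa}-\nu\ge\frac{\sqrt{10}}{3}\,d-O_P(\sqrt d),$$
which exceeds $\lambda$ with probability tending to one. □
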